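# Sharp Activation Conditions for NTK Positivity Certificates of PINNs with Strong-Form, Weak-Form, and Nonlocal Linear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far analyticity can be removed from the neural tangent kernel (NTK) certificate of Lyu (2026). That certificate equates positive definiteness of the limiting kernel of a two-layer physics-informed neural network (PINN) with independence of its constraints, for every compact initialization whose hidden support has interior. For pointwise and finite-element constraints, and for polynomially weighted constraints on odd-dimensional balls, we prove that it remains valid exactly when the activation is polynomial on no interval. On even-dimensional balls this is false. We construct smooth, nowhere-polynomial activations for which a certified weak Poisson problem on the disc has zero NTK, and we classify all smooth activations that fail on such balls. For arbitrary constraints, failure forces the activation to be analytic on some interval. The certificate therefore holds for every *nowhere-analytic* activation, and the ridge functions of such an activation are universal with parameters confined to any open set. A Denjoy–Carleman class can replace the analytic class if and only if it is quasi-analytic. The examples also give superpolynomial width lower bounds for designs with a positive definite kernel.

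## 1 Introduction

Convergence proofs for wide PINNs start from a positive definite tangent kernel. Lyu (2026) reduces this premise to a rank computation on the constraints, for strong-form, weak-form, and nonlocal rows. Because the initialization is compactly supported, a null vector of the kernel only yields a relation among neurons in some open set of parameters. Analyticity of the activation is used to extend that relation to all parameters.

Two examples in that paper show that smoothness alone is insufficient (Lyu, 2026, Examples E.3 and E.4). In both, the activation is affine or zero on the range seen by the offending row. This suggests that the true condition is that the activation be polynomial on no interval.

We show that the answer depends on the geometry of the rows. The suggested condition is correct on polygons and on the three-dimensional ball, and wrong on the disc. For arbitrary rows and a nonpolynomial activation $\sigma$, we prove

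$$
\text{the certificate fails}\ \Longrightarrow\ \sigma\text{ is analytic on some interval but not quasi-analytic on }\mathbb R .
$$

Our contributions are:

- **Necessary and sufficient activation conditions.** We characterize the activations for which the certificate is exact on polyhedral meshes and on balls. The condition for balls depends on the parity of the dimension.
- **Certified designs with zero kernel.** Hilbert transforms of bump functions make whole families of independent weak and nonlocal rows invisible. They exist in every non-quasi-analytic Denjoy–Carleman class.
- **Exact certificates without analytic continuation.** Every nowhere-analytic activation has an exact certificate for all rows, in all dimensions.
- **Consequences for gradient descent (GD).** Lyu's convergence theorem extends to the new activations, while the counterexamples yield width lower bounds.

The appendices contain the proofs.

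**Related work.** Leshno et al. (1993) prove universality of nonpolynomial activations with unrestricted parameters, and Hornik (1993) allows weights restricted to a neighborhood of the origin. Stinchcombe and White (1998) study density on every parameter set with interior and obtain it for analytic nonpolynomial activations. Carvalho et al. (2025) prove NTK positivity for nonanalytic activations and value rows, and Jin and Wu (2026) treat differential rows. Both use Gaussian initialization, so their feature relations hold for all parameters. The pointwise case of Theorem 3.1 is a local version of such arguments. To our knowledge, the parity dichotomy, the quasi-analytic threshold, and the nowhere-analytic theorem are new.

Our tools come from integral geometry. Lemma A.2 adapts the moment argument of Strichartz (1982). The decay estimate in Appendix D is an elementary instance of the analytic microlocal regularity used by Boman and Quinto (1987), and Lemma D.1 is a weak form of the Ahlfors–Heins (1949) theorem. Lemma C.1 rests on the classical fact that the finite Hilbert transform annihilates the arcsine density (Tricomi, 1957).

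## 2 Setting

Let $B\subset\mathbb R^d$ be the open unit ball. A function is *nowhere polynomial*, or *nowhere analytic*, if it is polynomial, respectively real analytic, on no nonempty open interval.

**Definition 2.1 (Two-layer network).** For width $d_1$, output dimension $d_2$, and $\gamma>0$, let

$$
\mathbf u(x;\theta)=d_1^{-1/2}\sum_{j=1}^{d_1}\mathbf a_j\,\sigma(w_j\cdot x+\gamma b_j).
$$

We write $\beta=\gamma b$ and $\sigma_{w,\beta}(x)=\sigma(w\cdot x+\beta)$.

**Definition 2.2 (Rows and designs).** An *observation* of order at most $r$ is a linear functional $T$ on $C^r(\mathbb R^d)$ with $|T(f)|\le C\|f\|_{C^r(Q)}$ for some closed ball $Q$. A *design* is a finite family of rows $\lambda_i(\mathbf f)=\sum_{q=1}^{d_2}T_{iq}(f_q)$, where the $T_{iq}$ are observations. Its structural nullspace is

$$
\mathcal N_{\rm str}=\Big\{c\in\mathbb R^N:\sum_i c_i\lambda_i=0\Big\}.
$$

This covers pointwise differential rows, finite measures on compact sets, and bounded functionals on $H^r(\Omega)$ for bounded Lipschitz $\Omega$. Polynomials are dense in $C^r(Q)$, so an observation is determined by its moments. Loss scales are absorbed into the rows, and GD minimizes $\mathcal L(\theta)=\sum_i(\lambda_i(\mathbf u)-[\mathbf v_T]_i)^2$ for a target $\mathbf v_T$.

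**Assumption 2.3 (Regularity and initialization).** The rows have order at most $r$, and $\sigma\in C^{r+2}(\mathbb R)$. The neurons are drawn independently from an *admissible law*: a compactly supported law for which the support $\Xi$ of $(w,\beta)$ has nonempty interior.

**Definition 2.4 (Exact certificate).** Put $h_i(w,b,\mathbf a)=\lambda_i(\mathbf a\sigma_{w,\beta})$ and $\mathbf K^\infty_{ij}=\mathbb E\langle\nabla h_i,\nabla h_j\rangle$. Always $\mathcal N_{\rm str}\subseteq\ker\mathbf K^\infty$. The certificate is *exact* if equality holds.

When the certificate is exact, independent rows give $\mathbf K^\infty\succ0$. Lyu (2026, Propositions 3.1–3.3) obtains exactness for analytic nonpolynomial $\sigma$.

**Definition 2.5 (Geometric classes).**

1. A *polyhedral observation* is a finite sum of terms $\operatorname{Re}\int_\Delta P(x)e^{\zeta\cdot x}\partial^\alpha f\,dS$. Here $\Delta$ is a simplex of any dimension from $0$ to $d$, $P$ is a complex polynomial, and $\zeta\in\mathbb C^d$.
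2. A *ball observation of degree at most $\ell$* is a finite sum of terms $\int_BP\,\partial^\alpha f\,dx$ and $\int_{\partial B}P\,\partial^\alpha f\,dS$, with $P$ a real polynomial of degree at most $\ell$.

A polyhedral design, or a ball design, has all its observations in the corresponding class.

The first class includes collocation, quadrature, and cell averages. It also includes weak forms with piecewise polynomial or trigonometric tests and coefficients on polyhedral meshes.

## 3 Positive definiteness without analyticity

Table 1 summarizes the results.

| Rows | Condition for exactness under every admissible law | Status | Result |
|---|---|---|---|
| Polyhedral, any $d$ | $\sigma$ is nowhere polynomial | Necessary and sufficient | Theorem 3.1 |
| Ball, $d$ odd | $\sigma$ is nowhere polynomial | Necessary and sufficient | Theorem 3.1 |
| Ball, $d$ even | No derivative of $\sigma$ satisfies (1) | Necessary and sufficient for smooth $\sigma$ | Theorem 3.4 |
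| Arbitrary | $\sigma$ is nowhere analytic | Sufficient | Theorem 3.5 |
| Arbitrary | $\sigma$ is nonpolynomial and quasi-analytic | Sufficient; sharp among Denjoy–Carleman classes | Corollary 3.6 |

*Table 1: Activation conditions by row class.*

### 3.1 Polyhedral constraints and odd-dimensional balls

**Theorem 3.1 (Exact criterion on meshes and odd-dimensional balls).** *Under Assumption 2.3, the following are equivalent:*

1. *$\sigma$ is nowhere polynomial.*
2. *The certificate is exact for every admissible law and every polyhedral design.*

*If $d$ is odd, they are also equivalent to exactness for every admissible law and every ball design.*

### 3.2 Even-dimensional balls

For $\phi\in C_c^\infty(\mathbb R)$, let $H\phi(t)=\mathrm{p.v.}\int\phi(s)(t-s)^{-1}ds$. This function is smooth and bounded. Fix $\tau>0$ and put

$$
U_\rho=\{(w,\beta):|\beta|+\tau<\rho|w|\}.
$$

Thus $U_1$ consists of the neurons whose preactivation on $B$ covers $[-\tau,\tau]$.

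**Theorem 3.2 (Designs with zero NTK).** *Fix $m\ge0$. Let $\phi$ be smooth and supported in $[-\tau,\tau]$, with $\int t^j\phi=0$ for $0\le j<m$. Take $\sigma=H\phi$ and any admissible law with $\Xi\subset U_1$.*

1. *One can choose $\phi$ so that $\sigma$ is nowhere polynomial.*
2. *If $d$ is even, every ball design of degree at most $m-d$ has $\mathbf K^\infty=0$. If only integrals over $\partial B$ occur, degree at most $m-d+2$ suffices.*
3. *For every $d$, there is an infinite-dimensional space $V\subset C_c^\infty(B)$ such that every design formed from the observations $\int v\,\partial^\alpha f$, $v\in V$, has $\mathbf K^\infty=0$.*

**Example 3.3 (The disc and the square).** Let $\tau=1$ and $\sigma=H\phi$, where $\phi(t)=e^{-1/(1-t^2)}\mathbf 1_{|t|<1}$. This activation is nowhere polynomial (Appendix C). Draw $(w,\beta)$ uniformly from $\{2\le|w|\le3,\ |\beta|\le\frac12\}$ in dimension two. By Theorem 3.2, the single row $\int_{\partial B}f\,dS$ has zero NTK. By Theorem 3.1, the same network has a positive definite NTK for every independent finite-element design on a square.

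More generally, take the weak Poisson rows $\int_B\nabla f\cdot\nabla v_i$ on the disc, with independent polynomial tests vanishing on the circle. Add traces tested against independent trigonometric polynomials. These rows are jointly independent: evaluating a relation at the corresponding combination of the $v_i$ eliminates its interior coefficients, and the traces are independent. For $m$ large, Theorem 3.2 gives a smooth, nowhere-polynomial activation for which the entire kernel vanishes.

On even-dimensional balls there is no other smooth obstruction.

**Theorem 3.4 (Classification on even-dimensional balls).** *Let $d$ be even and $\sigma\in C^\infty(\mathbb R)$. The certificate fails for some admissible law and some ball design, of any order, if and only if*

$$
\sigma^{(n)}=H\phi\quad\text{on }J \tag{1}
$$

*for some $n\ge0$, some nonempty open interval $J$, and some $\phi\in C_c^\infty(J)$, possibly zero.*

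### 3.3 Arbitrary weak and nonlocal constraints

The activations of Theorem 3.2 are analytic outside $[-\tau,\tau]$. Every counterexample must have such an analytic piece.

**Theorem 3.5 (Nowhere-analytic activations).** *Let $\sigma\in C^r(\mathbb R)$ be nowhere analytic, where $r\ge0$. For every nonempty open $U\subset\mathbb R^{d+1}$ and every closed ball $Q$,*

$$
\operatorname{span}\{\sigma_{w,\beta}:(w,\beta)\in U\}\quad\text{is dense in }C^r(Q).
$$

*Under Assumption 2.3, the certificate is consequently exact for every admissible law and every design.*

Any activation can therefore be repaired by a small perturbation. Fix a smooth nowhere-analytic $\chi$, such as $\sum_ke^{-2^{k/2}}\cos(2^kt)$. On each interval with rational endpoints, at most one $\varepsilon$ makes $\sigma+\varepsilon\chi$ analytic. Hence Theorem 3.5 applies for all but countably many $\varepsilon$.

Let $M=(M_n)$ be positive and log-convex, with $M_0=1$. The Denjoy–Carleman class $C^M$ consists of the smooth functions that satisfy, on each compact interval, $|f^{(n)}|\le CA^nM_n$ for some $C,A$ and all $n$.

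**Corollary 3.6 (The quasi-analytic threshold).** *Fix any $d\ge1$. The certificate is exact for all nowhere-polynomial $\sigma\in C^M$, all admissible laws, and all designs if and only if*

$$
\sum_{n\ge1}M_{n-1}/M_n=\infty .
$$

The choice $M_n=n!$ is the analytic class. Every Gevrey class $M_n=(n!)^s$ with $s>1$ contains a counterexample.

## 4 Finite-width gradient descent

We use the following form of Lyu (2026, Theorem 4.2). Suppose that the law is compactly supported, $\mathbb E[\mathbf a\mid w,b]=0$, each $h_i$ is $C^2$, and $\lambda_0=\lambda_{\min}(\mathbf K^\infty)>0$. Fix $R>0$ and $0<\delta<1$. For all sufficiently large $d_1$ and sufficiently small step sizes $\eta$, with probability at least $1-\delta$, every neuron stays within distance $R$ of its initial value and

$$
\mathcal L(\theta_{(k)})\le(1-\eta\lambda_0)^k\mathcal L(\theta_{(0)})\qquad(k\ge0). \tag{2}
$$

**Corollary 4.1 (GD transfer).** *Under Assumption 2.3 and $\mathbb E[\mathbf a\mid w,b]=0$, this guarantee holds for every independent design whose activation satisfies the applicable condition in Table 1.*

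*Proof.* Exactness gives $\lambda_0>0$, and $\sigma\in C^{r+2}$ gives $h_i\in C^2$. ∎

Using a standard initialization, or replacing integrals by collocation, restores positivity in the counterexamples. A width obstruction remains in both cases.

**Proposition 4.2 (Width lower bounds).** *Let $\sigma$ be a nowhere-polynomial activation from Theorem 3.2.*

1. *For the laws and designs of Theorem 3.2(2)–(3), GD is almost surely stationary, with $\mathcal L=\|\mathbf v_T\|^2$, at every width and step size.*
2. *Let $d$ be even, $\gamma=\tau=1$, and all parameters be independent $\mathrm{Unif}[-1,1]$. Every independent ball design of degree at most $m-d$ has $\mathbf K^\infty\succ0$. Nevertheless, GD is stationary at loss $\|\mathbf v_T\|^2$ with probability at least*
$$
1-d_1\,\pi^{d/2}/(d/2)!\,.
$$
3. *Let $d=2$ and $d_2=1$, and suppose that every neuron within distance $R$ of the support of the admissible law has $(w,\beta)\in U_1$. Collocate $\Delta u=0$ at finitely many distinct points of $B$, and $u=1$ at $n$ equispaced points of $\partial B$ with row scale $n^{-1/2}$. Then $\mathbf K^\infty\succ0$. For every $k$, there is $c_k>0$, independent of the design, such that reaching $\mathcal L\le\frac14$ with all neurons within distance $R$ of initialization requires*
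$$
d_1\ge c_kn^k .
$$

**Proof roadmap.** A nonstructural null vector gives a distribution in one variable that annihilates nearby dilates and translates of $\sigma$. Its polynomial multiples then map translates of $\sigma$ to polynomials (Appendix A). For meshes and odd-dimensional balls, differentiation and multiplication reduce this distribution to a Dirac mass (Appendix B). For even-dimensional balls, they can instead lead to the arcsine density (Appendix C). In general, an exponential weight isolates the endpoint of its support and forces analyticity there (Appendix D).

## 5 Scope and conclusion

For collocation and finite-element designs, the analyticity hypothesis can be weakened to the necessary condition that $\sigma$ be nowhere polynomial. For general weak and nonlocal rows, this weakening already fails for the mean over a circle. Exactness for all rows holds both for quasi-analytic nonpolynomial activations and for nowhere-analytic ones, and can fail between these two classes.

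The failing activations are constructed for this purpose, and none of our lower bounds concerns $\tanh$. The positive results are qualitative and give no estimate of $\lambda_0$. For arbitrary rows we obtain a sharp criterion on Denjoy–Carleman classes, but we do not classify the individual failing activations.

## Appendix A. Reduction to one variable

Call an observation $T$ *invisible* on an open set $U$ if $T(\sigma_{w,\beta})=0$ throughout $U$.

**Lemma A.1 (Null vectors and invisible observations).** *If the certificate is not exact, some nonzero observation $T=\sum_ic_iT_{iq}$ is invisible on $\operatorname{int}\Xi$. If all $T_{iq}$ are invisible on an open set $U$, then $h_i$ and $\nabla h_i$ vanish whenever $(w,\beta)\in U$.*

*Proof.* Keeping only the output-weight derivatives gives

$$
c^\top\mathbf K^\infty c\ge\sum_q\mathbb E\Big|\sum_ic_iT_{iq}(\sigma_{w,\beta})\Big|^2 .
$$

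Take $c\in\ker\mathbf K^\infty\setminus\mathcal N_{\rm str}$ and use continuity in $(w,\beta)$. The second assertion holds because $U$ is open. ∎

Write $T_w(f)=T(f(w\cdot x))$. This is an observation in one variable, which we denote by $y$.

**Lemma A.2 (Projection and polynomial moments).** *Let $\sigma\in C^r$, and let $T\ne0$ be invisible on a nonempty open set. There are $w\neq0$ with $T_w\ne0$, and nonempty open intervals $I$ and $I'$ with $1\in I'\subset(0,2)$, such that*

$$
T_w(\sigma(sy+\beta))=0\qquad(s\in I',\ \beta\in I). \tag{3}
$$

*Moreover, let $A$ be a real or complex observation in one variable, of order at most $k$, and let $g\in C^k$. If $A(g(sy+\beta))=0$ on an open rectangle of pairs $(s,\beta)$, then for every polynomial $p$ and each fixed $s$,*

$$
\beta\longmapsto A\big(p(y)g(sy+\beta)\big)
$$

*is a polynomial of degree at most $\deg p$ there.*

*Proof.* The entire function $w\mapsto T(e^{w\cdot x})$ is not identically zero, because some moment of $T$ is nonzero. It is therefore nonzero at some $w\ne0$ in the projection of the open set. This gives (3).

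Put $G_j(s,\beta)=A(y^jg(sy+\beta))$, a continuous function. For smooth $g$ we have $\partial_\beta^jG_j=\partial_s^jG_0$. By mollification, the identity holds in distributions for $g\in C^k$. Hence $\partial_\beta^jG_j=0$, and continuity gives the conclusion for each $s$. ∎

Let $\chi_\varepsilon$ be a mollifier supported in $[-\varepsilon,\varepsilon]$, and let $I_\varepsilon$ be $I$ shortened by $2\varepsilon$ at each end. Averaging (3) in $\beta$ shows that it persists on $I'\times I_\varepsilon$ if $\sigma$ is replaced by $\sigma*\chi_\varepsilon$. It also persists if $T_w$ is replaced by $\psi=T_w*\chi_\varepsilon$. For small $\varepsilon$ we thus have $0\ne\psi\in C_c^\infty(\mathbb R)$ with

$$
\int\sigma(sy+\beta)\psi(y)\,dy=0\qquad(s\in I',\ \beta\in I_\varepsilon). \tag{4}
$$

## Appendix B. Proof for meshes and odd-dimensional balls

**Lemma B.1 (Reduction to a Dirac mass).** *Suppose that $T_w\neq0$ satisfies (3) and, for all but finitely many real $t$,*

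$$
T_w(e^{ty})=\sum_jR_j(t)e^{ty_j}, \tag{5}
$$

*a finite sum with rational $R_j$ and distinct real $y_j$. Then $\sigma$ is polynomial on an interval.*

*Proof.* Discard the zero terms, and choose a nonzero polynomial $D$ such that every $D_j=DR_j$ is a polynomial. Put $A(f)=T_w(D(\partial)f)$. Comparing values on exponentials, and hence moments, gives

$$
A(f)=\sum_j(D_j(\partial)f)(y_j).
$$

For $g=\sigma*\chi_\varepsilon$ we have $A(g(sy+\beta))=D(s\partial_\beta)T_w(g(sy+\beta))=0$ on $I'\times I_\varepsilon$.

With $n_j=\deg D_j$, take $p(y)=(y-y_1)^{n_1}\prod_{j>1}(y-y_j)^{n_j+1}$. Then $A(pf)=cf(y_1)$ with $c\neq0$. By Lemma A.2, $g$ is a polynomial of degree at most $\deg p$ on $y_1+I_\varepsilon$. This degree bound does not depend on $\varepsilon$, so the conclusion follows as $\varepsilon\to0$. ∎

For $d\ge2$, a unit vector $\omega$, and $\deg P\le\ell$, slicing perpendicular to $\omega$ gives

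$$
\begin{aligned}
\int_BP(x)f(\omega\cdot x)\,dx&=\int_{-1}^1f(y)P_1(y)(1-y^2)^{(d-1)/2}dy,\\
\int_{\partial B}P(x)f(\omega\cdot x)\,dS&=\int_{-1}^1f(y)P_2(y)(1-y^2)^{(d-3)/2}dy.
\end{aligned} \tag{6}
$$

Here $P_1,P_2$ are polynomials of degree at most $\ell$, because monomials of odd transverse degree integrate to zero.

*Proof of Theorem 3.1.* Let $\sigma$ be nowhere polynomial. By Lemmas A.1, A.2, and B.1, it suffices to verify (5) for each term in Definition 2.5. A derivative $\partial^\alpha$ only contributes the factor $t^{|\alpha|}w^\alpha$.

On a simplex with vertices $v_i$, expand $P$ in barycentric monomials. By the Hermite–Genocchi formula, the monomial with exponents $k_i$ contributes a constant times the divided difference of $\exp$ at the nodes $z_i=(\zeta+tw)\cdot v_i$, with $z_i$ repeated $k_i+1$ times. Two nodes coincide either for all $t$ or for at most one $t$. The divided difference is a combination of the $e^{z_i}$ with coefficients rational in the differences of distinct nodes. It therefore has the form (5), and so does its real part.

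For odd $d\ge3$, the weights in (6) are polynomials on an interval, so the same argument applies. For $d=1$, ball observations are already polyhedral.

Conversely, suppose that $\sigma$ is a polynomial of degree at most $k$ near $\beta_0$. For $(w,\beta)$ in a small neighborhood $U$ of $(0,\beta_0)$, every $\sigma_{w,\beta}$ is a polynomial of degree at most $k$ on $\overline B$. Point evaluations in $B$ span an infinite-dimensional space, as do the functionals $\int_BPf$. Each of these spaces therefore contains a nonzero observation invisible on $U$. By Lemma A.1, its NTK is zero whenever $\Xi\subset U$. ∎

## Appendix C. Proofs for Hilbert-transform activations

For $t_-<t_+$, let $\varrho(t)=((t-t_-)(t_+-t))^{-1/2}$ on $(t_-,t_+)$, extended by zero. Let $\mathcal R(z)=((z-t_-)(z-t_+))^{1/2}$ be the branch off $[t_-,t_+]$ that is asymptotic to $z$. Its upper and lower boundary values are $\mathcal R_\pm=\pm i/\varrho$.

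For $\phi\in C_c^\infty$, the Cauchy transform $\mathcal C\phi(z)=\int\phi(t)(z-t)^{-1}dt$ is bounded and satisfies the Plemelj formulas $(\mathcal C\phi)_\pm=H\phi\mp i\pi\phi$.

If $\phi\ne0$, then $H\phi$ is polynomial on no interval outside the convex hull of $\operatorname{supp}\phi$. Otherwise $\mathcal C\phi$ would be a polynomial vanishing at infinity, and its jump would be zero.

**Lemma C.1 (Arcsine identity).** *If $\phi\in C_c^\infty((t_-,t_+))$ has vanishing moments of all orders below $m$, then $\int p\,(H\phi)\,\varrho\,dt=0$ whenever $\deg p\le m$.*

*Proof.* We have $\mathcal C\phi=O(|z|^{-m-1})$. Thus $p\,\mathcal C\phi/\mathcal R$ is holomorphic off $[t_-,t_+]$ and is $O(|z|^{-2})$, so its integral around the interval vanishes. Collapsing the contour gives

$$
0=\int p\,\big[(\mathcal C\phi)_++(\mathcal C\phi)_-\big]\varrho\,dt=2\int p\,(H\phi)\,\varrho\,dt. \qquad∎
$$

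*Proof of Theorem 3.2.* (1) Fix any nonzero smooth $\phi_0$ supported in $[-\tau/4,\tau/4]$. For smooth $\chi$ supported in $[-\tau/2,\tau/2]$, put $\phi=\phi_0*\chi^{(m)}$. This has the required support and moments, and

$$
\sigma^{(n)}(x)=\int(H\phi_0)^{(n+m)}(x-s)\chi(s)\,ds .
$$

The interval $x+(-\tau/2,\tau/2)$ extends beyond $[-\tau/4,\tau/4]$. By the observation preceding Lemma C.1, the right side is a nonzero continuous functional of $\chi$. Baire's theorem, in the Fréchet space of such $\chi$, gives a choice with $\sigma^{(n)}(x)\neq0$ for all $n$ and all rational $x$. This $\sigma$ is nowhere polynomial. Since $\sigma=\phi_0*H\chi^{(m)}$, we also have

$$
\|\sigma^{(n)}\|_\infty\le C\|\phi_0^{(n)}\|_\infty\qquad(n\ge0), \tag{7}
$$

with $C$ independent of $n$.

(2) Let $(w,\beta)\in U_1$. By (6), each term without derivatives, applied to $\sigma_{w,\beta}$, has the form

$$
\int_{-1}^1\sigma(|w|y+\beta)\,p(y)(1-y^2)^{-1/2}dy .
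$$

Since $d$ is even, $p$ is a polynomial. Its degree is at most $\ell+d$ for the ball and $\ell+d-2$ for the sphere. The integral vanishes by Lemma C.1 with $t_\pm=\beta\pm|w|$. Terms with derivatives vanish too, because $\partial_x^\alpha\sigma_{w,\beta}=w^\alpha\partial_\beta^{|\alpha|}\sigma_{w,\beta}$. Apply Lemma A.1.

(3) By compactness, $\Xi\subset U_\rho$ for some $0<\rho<1$. For $\chi\in C_c^\infty((\rho^2,1))$, define

$$
v_\chi(x)=\int_{\mathbb R^d}\chi^{(d-1)}(|x|^2+|x'|^2)\,dx',\qquad
\mathcal A\chi(q)=\int_0^\infty\chi(q+s)s^{-1/2}ds .
$$

Then $v_\chi\in C_c^\infty(B)$. Use polar coordinates in $\mathbb R^{2d-1}$ and integrate by parts $d-1$ times. This shows that the integral of $v_\chi$ over the hyperplane $\omega\cdot x=y$ is $c_d\,\mathcal A\chi(y^2)$, with $c_d\ne0$. For $(w,\beta)\in U_\rho$, Lemma C.1 now gives

$$
\int v_\chi\sigma_{w,\beta}\,dx
=c_d\int\chi(q)\int_{y^2<q}\frac{\sigma(|w|y+\beta)}{\sqrt{q-y^2}}\,dy\,dq=0 .
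$$

Derivatives are handled as in (2). Finally, $\mathcal A^2\chi(q)=\pi\int_q^\infty\chi$, so $\chi\mapsto v_\chi$ is injective. Let $V$ be its range. ∎

*Verification of Example 3.3.* Intervals outside $[-1,1]$ were treated above. If $H\phi$ equals a polynomial $p$ on a subinterval of $(-1,1)$, then $\mathcal C\phi(z)$ and $p(z)-i\pi e^{-1/(1-z^2)}$ have the same boundary values there. They therefore agree in the upper half-plane. The first is bounded and the second is unbounded near $z=1$, a contradiction. ∎

*Proof of Theorem 3.4.* Suppose (1) holds. Let $U$ be the nonempty open set of $(w,\beta)$ with $w\neq0$ such that $[\beta-|w|,\beta+|w|]$ lies in $J$ and contains $\operatorname{supp}\phi$ in its interior. On $J$ we have $\sigma^{(n+d)}=H\phi^{(d)}$, and $\phi^{(d)}$ has $d$ vanishing moments. By (6) and Lemma C.1, the nonzero observation $\int_{\partial B}\partial_1^{n+d}f\,dS$ is invisible on $U$. The certificate fails whenever $\Xi\subset U$.

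Conversely, suppose that the certificate fails. Lemmas A.1 and A.2 give a ball observation $T$ and a unit vector $\omega$ such that $T_\omega\ne0$ and $T_\omega(\sigma(sy+\beta))=0$ on an open rectangle with $s>0$.

*Step 1: reduction to the arcsine density.* Let $\mathcal M$ be the span of the distributions $\partial^j(y^kT_\omega)$. It is closed under differentiation and under multiplication by $y$. By Lemma A.2, each $A\in\mathcal M$ satisfies $A(\sigma^{(n)}(sy+\beta))=0$ on the rectangle for some $n$.

Let $W_k=(1-y^2)^{k-1/2}\mathbf 1_{|y|<1}$, so that $W_k'=-(2k-1)yW_{k-1}$ in distributions for $k\ge1$. By (6), $T_\omega$ is a finite sum of derivatives of polynomial multiples of $W_0$. For large $j$, the Leibniz rule therefore gives $(1-y^2)^jT_\omega=PW_0$ with $P$ a polynomial.

If $P=0$, then $T_\omega$ is supported on $\{\pm1\}$ and satisfies (5). Lemma B.1 gives (1) with $\phi=0$.

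If $P\neq0$, use the identities

$$
P'W_{k+1}=(PW_{k+1})'+(2k+1)yPW_k,\qquad W_{k-1}=W_k-\frac{yW_k'}{2k-1}.
$$

Repeating the first gives $W_k\in\mathcal M$ for some $k$. Repeating the second gives $W_0\in\mathcal M$. Hence some derivative $g=\sigma^{(n)}$ satisfies $\langle\varrho,g\rangle=0$ for all $(t_-,t_+)$ in a small open rectangle.

*Step 2: recovery of $\phi$.* For nonreal $z$, put

$$
\mathcal S(z)=\frac{\mathcal R(z)}{\pi}\int\frac{g(t)\varrho(t)}{z-t}\,dt .
$$

Rescaling to $[-1,1]$ shows that $\varrho$ depends smoothly on $t_\pm$ as a distribution. Differentiating $(t_\pm-t)\varrho$ gives $(t_\pm-t)\partial_{t_\pm}\varrho=-\varrho/2$. Together with $\partial_{t_\pm}\mathcal R=-\mathcal R/(2(z-t_\pm))$, this yields

$$
\partial_{t_\pm}(\mathcal R\varrho)=\mathcal R\,\frac{z-t}{z-t_\pm}\,\partial_{t_\pm}\varrho,
\qquad
\partial_{t_\pm}\mathcal S=\frac{\mathcal R}{\pi(z-t_\pm)}\,\partial_{t_\pm}\langle\varrho,g\rangle=0 .
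$$

So $\mathcal S$ does not depend on the endpoints. Choose two intervals from the rectangle with $\overline{J_1}\subset J$.

The formula on $J_1$ shows that $\mathcal S$ is holomorphic off $\overline{J_1}$ and vanishes at infinity. The formula on $J$ and the Plemelj formulas show that $\mathcal S$ has smooth boundary values on $J$, with $\mathcal S_++\mathcal S_-=2g$. Thus $\phi=(\mathcal S_--\mathcal S_+)/(2\pi i)$ is real and belongs to $C_c^\infty(J)$. The function $\mathcal S-\mathcal C\phi$ has no jump and vanishes at infinity, so it is zero. Hence $g=H\phi$ on $J$. ∎

## Appendix D. Proofs for arbitrary constraints

We use the Fourier–Bros–Iagolnitzer (FBI) criterion (Berhanu et al., 2008, Section V.2). For a continuous, compactly supported $\sigma$, put

$$
\Phi(x,\xi)=\int\sigma(t)e^{i\xi t-|\xi|(t-x)^2}dt .
$$

Then $\sigma$ is real analytic near $0$ if and only if there are $C,c>0$ with $|\Phi(x,\xi)|\le Ce^{-c|\xi|}$ for all real $\xi$ and all $x$ near $0$.

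**Lemma D.1 (The endpoint is visible at every scale).** *Let $\psi\in C_c^\infty$ have $\|\psi\|_1=1$ and $0\in\operatorname{supp}\psi\subset[-2,0]$. Put $L(\kappa)=\int e^{\kappa y}\psi(y)\,dy$. For every $\varepsilon>0$ and all sufficiently large $\xi$,*

$$
\max_{\xi\le\kappa\le2\xi}|L(\kappa)|\ge e^{-\varepsilon\xi}.
$$

*Proof.* Suppose that the bound fails along $\xi_n\to\infty$. Let $\omega$ be the harmonic measure of $[1,2]$ in $\{\operatorname{Re}z>0\}\setminus[1,2]$. Since $|L|\le1$ in the right half-plane, the two-constants theorem gives

$$
\log|L(\kappa)|\le-\varepsilon\xi_n\,\omega(\kappa/\xi_n).
$$

By reflection and the Hopf lemma, $\omega(z)=c_0\operatorname{Re}z+O(|z|^2)$ near $0$, with $c_0>0$. Letting $n\to\infty$ gives $|L(\kappa)|\le e^{-\varepsilon c_0\operatorname{Re}\kappa}$ in the right half-plane. By the Paley–Wiener theorem, $\psi$ vanishes on $(-\varepsilon c_0,\infty)$, a contradiction. ∎

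*Proof of Theorem 3.5.* By the Hahn–Banach theorem and Lemma A.1, it suffices to show that a nonzero invisible observation forces $\sigma$ to be analytic somewhere.

Take $\psi$ from (4). Translate $y$ and $\beta$, dilate both by a common factor, and transform $\sigma$ accordingly. We may then assume that $\psi$ is as in Lemma D.1 and that, for some $0<\delta\le1$, Lemma A.2 gives

$$
\int p(y)\sigma(y+\beta)\psi(y)\,dy\ \text{ is a polynomial of degree at most }\deg p\text{ for }|\beta|\le2\delta . \tag{8}
$$

Modify $\sigma$ outside $[-4,2]$ and multiply it by a positive constant, so that it is continuous, compactly supported, and bounded by $1$. We prove analyticity near $0$.

Let $\xi\ge1$, $\kappa\in[\xi,2\xi]$, and $|x|\le\delta/4$. In Steps 1–3, constants $C$ depend only on $\delta$. The substitution $t=y+\beta$ gives

$$
L(\kappa)\Phi(x,\xi)=\int_{\mathbb R}G(\beta)\,d\beta,\qquad
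G(\beta)=\int E(y,\beta)\sigma(y+\beta)\psi(y)\,dy,
$$

where

$$
E(y,\beta)=\exp\big(\kappa y+i\xi(y+\beta)-\xi(y+\beta-x)^2\big).
$$

Set $g=\delta/28$ and $c=7g^2=\delta^2/112$.

*Step 1: real tails.* For $y\in[-2,0]$ and real $t$, we have $|y|+(y+t)^2\ge y^2/2+(y+t)^2\ge t^2/3$. Hence $|G(\beta)|\le e^{-\xi(\beta-x)^2/3}$, and

$$
\int_{|\beta|\ge\delta}|G|\,d\beta\le Ce^{-c\xi}.
$$

*Step 2: holomorphic extension of the middle part.* Expand in Chebyshev polynomials:

$$
E(y,\beta)=\sum_{n\ge0}e_n(\beta)\,\mathsf T_n(y+1).
$$

Each $e_n$ is entire. On the ellipse $\mathcal E=\{\cos(\vartheta+ig)-1:\vartheta\in\mathbb R\}$, the standard coefficient bound is

$$
|e_n(\beta)|\le2e^{-ng}\max_{y\in\mathcal E}|E(y,\beta)| .
$$

By (8), $G=\sum_ne_np_n$ on $[-2\delta,2\delta]$, where $p_n$ is a polynomial of degree at most $n$ bounded by $1$ on that interval. Bernstein's inequality gives $|p_n(2\delta\cos(\vartheta+ih))|\le e^{n|h|}$.

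Consider the rectangle

$$
\Gamma=\{\beta=u+iv:\ |u|\le\delta,\ 0\le v\le\delta g/2\}.
$$

If $\beta=2\delta\cos(\vartheta+ih)\in\Gamma$, then $|\cos\vartheta|\le\frac12$. Therefore $v=2\delta|\sin\vartheta\sinh h|\ge\delta|h|$, and so $|p_n|\le e^{ng/2}$ on $\Gamma$. The series converges uniformly on $\Gamma$ to a function that is holomorphic inside, equals $G$ on the base, and satisfies

$$
|G(\beta)|\le C\max_{y\in\mathcal E}|E(y,\beta)| . \tag{9}
$$

*Step 3: contour shift.* Write $y=y_1+iy_2=\cos(\vartheta+ig)-1$ and $q=1-\cos\vartheta$. Then

$$
|y_1+q|\le g^2,\qquad|y_2|\le2g\sqrt q\le q/2+2g^2,\qquad|y_2|\le1.2g .
$$

For $\beta\in\Gamma$ we also have $(y_2+v)^2\le3g^2$. Consequently,

$$
\begin{aligned}
\xi^{-1}\log|E|&=\frac\kappa\xi y_1-y_2-v-(y_1+u-x)^2+(y_2+v)^2\\
&\le-\frac q2-v-(y_1+u-x)^2+c .
\end{aligned}
$$

On the top side of $\Gamma$, $v=2c$, so this is at most $-c$. On the vertical sides, $|u|=\delta$, and there are two cases. If $q\ge\delta/4$, then $q/2\ge\delta^2/16$. Otherwise $|y_1|\le\delta/2$, and $(y_1+u-x)^2\ge\delta^2/16$. In both cases the bound is again at most $-c$.

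Cauchy's theorem, (9), and Step 1 give

$$
|L(\kappa)|\,|\Phi(x,\xi)|\le Ce^{-c\xi}\qquad(\xi\le\kappa\le2\xi).
$$

*Step 4: division.* For each large $\xi$, Lemma D.1 supplies $\kappa\in[\xi,2\xi]$ with $|L(\kappa)|\ge e^{-c\xi/2}$. Hence $|\Phi(x,\xi)|\le Ce^{-c\xi/2}$ for $|x|\le\delta/4$. Negative $\xi$ follow by conjugation, and bounded $\xi$ only affect the constant. The FBI criterion shows that $\sigma$ is analytic near $0$. ∎

*Proof of Corollary 3.6.* We use the Denjoy–Carleman theorem (Hörmander, 1990, Section 1.3). If the series diverges, a member of $C^M$ that vanishes on an interval is identically zero. If it converges, $C^M$ contains a nonzero compactly supported function.

Suppose that the series diverges and the certificate fails. Let $F(s,\beta)$ denote the integral in (4), now on all of $\mathbb R^2$. Its restriction to every line belongs to $C^M$, and it vanishes on an open set. Hence $F\equiv0$, and

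$$
0=\partial_s^nF(0,\beta)=\sigma^{(n)}(\beta)\int y^n\psi(y)\,dy
$$

for all $n$ and $\beta$. Some moment of $\psi$ is nonzero, so $\sigma$ is a polynomial.

If the series converges, dilation gives a nonzero real $\phi_0\in C^M$ supported in $[-\tau/4,\tau/4]$. By (7), the nowhere-polynomial activation constructed from it lies in $C^M$. Theorem 3.2(3) gives a nonzero row with zero NTK. ∎

## Appendix E. Proof of the width lower bounds

*Proof of Proposition 4.2.* (1) The proof of Theorem 3.2 shows that the observations are invisible on a neighborhood of $\Xi$. By Lemma A.1, all predictions and their gradients vanish at initialization.

(2) Suppose that $T$ is invisible on $\operatorname{int}\Xi$. Differentiating at $w=0$ gives $\sigma^{(|\alpha|)}(\beta)T(x^\alpha)=0$ for $|\beta|<1$. Since $\sigma$ is nowhere polynomial, $T=0$. Lemma A.1 gives $\mathbf K^\infty\succ0$.

The rows are nevertheless invisible on $U_1$. An initial neuron outside $U_1$ has $|w|\le2$, an event of probability at most $2^{-d}\operatorname{vol}(2B)=\pi^{d/2}/(d/2)!$. Take a union bound over the neurons and apply Lemma A.1.

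(3) The rows are nonzero and lie at distinct points, so Theorem 3.1 gives $\mathbf K^\infty\succ0$.

For every neuron within distance $R$ of the support, the function $\vartheta\mapsto\sigma_{w,\beta}(\cos\vartheta,\sin\vartheta)$ has mean zero, by Lemma C.1. Each of its derivatives is bounded uniformly over this compact set of neurons. Its average over $n$ equispaced points involves only its Fourier coefficients at nonzero multiples of $n$, and so is $O(n^{-k})$ for every $k$.

The output weights are bounded on the same set. Hence the average $\bar u$ of the network over the boundary points satisfies $|\bar u|\le C_k\sqrt{d_1}\,n^{-k}$. By Jensen's inequality, $\mathcal L\ge(1-\bar u)^2$. Thus $\mathcal L\le\frac14$ forces $\bar u\ge\frac12$, and $d_1\ge n^{2k}/(4C_k^2)$. ∎
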